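\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large\bf Conditioning on HWE in Case-Control Association Tests: A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Summary}

Boehringer and Holzmann (2026) test for genetic association by conditioning the homogeneity statistic of a case-control genotype table on $\hat\eta_1$, the deviation of the controls from Hardy-Weinberg equilibrium (HWE). We give a short derivation of their limit law which needs no covariance calculations and treats all genotype distributions at once. Their theorem requires a qualification: if the conditioning is on the exact value of the discrete statistic $\hat\eta_1$, we show that it is false for every genotype distribution. We prove it as a joint limit theorem, which is what the original argument establishes. We also prove it in its conditional form, with $\hat\eta_1$ rounded to any mesh between the orders $1/N$ and $1/\sqrt N$. The test itself remains asymptotically valid without any rounding.

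\medskip\noindent
{\bf Keywords:} Hardy-Weinberg equilibrium; case-control study; conditional limit theorem; coupling

\section{Introduction}

In a case-control association study, genotype frequencies at a marker are compared between two groups, and the controls are also checked for HWE. Several procedures join these two steps. Song and Elston (2006) combine a trend test with a contrast of HWE deviations, and Chen and Chatterjee (2007) impose HWE on the controls. Boehringer and Holzmann (2026), BH in the following, refer the homogeneity statistic to its distribution given the observed deviation $\hat\eta_1$ of the controls.

The main result of BH, their Theorem 1, describes this distribution as a quadratic form in a four-dimensional Gaussian vector. The only proof known to us is theirs. It carries a $6\times6$ covariance matrix through the $\delta$-method, forms five contrasts and evaluates a Schur complement. A second calculation reduces the result to two squares under HWE.

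In this paper we work in the plane of genotype frequencies with the $\chi^2$-metric, and take the linear part of $\hat\eta_1$ as one coordinate. The homogeneity statistic is then a squared distance between two independent, asymptotically standard normal points. Conditioning fixes one coordinate of one point, and the limit law can be read off, with or without HWE.

We do not prove the theorem of BH word for word, because in that form it is false. Their proof passes from a joint normal limit, their equation (11), to a limit of conditional distributions, their equation (13). Such a step needs further hypotheses (\emph{e.g.} Goggin, 1994; Crimaldi and Pratelli, 2005). Here it fails, since the fraction $\hat\eta_1$ typically reveals the whole control table. Our conditional statement has the hypotheses and the limit law of BH (with one misprinted sign corrected), but conditions on $\hat\eta_1$ rounded far below its standard error.

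The tools are known ones. Splitting a $\chi^2$-statistic into orthogonal components is classical (Lancaster, 1949). Smoothing multinomial counts by uniform noise in order to compare them with a Gaussian vector is taken from Carter (2002) and Ouimet (2021). Approximate conditioning as a remedy for discreteness was advocated by Pierce and Peters (1999).

Section \ref{sec:theory} introduces the coordinates and states the results, and Section \ref{sec:disc} discusses them. The appendix contains the proofs. Section \ref{app:main} is the complete proof of the main theorem, Section \ref{app:matrix} translates it into the notation of BH, and Section \ref{app:exact} treats exact conditioning.

\section{Asymptotic conditional distribution}\label{sec:theory}

\subsection{Parametrization of the genotype distribution}

Let $\pi=(\pi_1,\pi_2,\pi_3)$ be genotype probabilities, all positive, and put
\[
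\rho=\pi_1+\pi_2/2,\qquad R=\rho(1-\rho),\qquad \eta=\eta(\pi)=\frac{\pi_2}{2R}-1 .
\]
Then $\pi$ differs from its HWE expectation $(\rho^2,2R,(1-\rho)^2)$ by $R\eta\,(-1,2,-1)$. Hence $\eta$ is the signed root of the $\chi^2$-distance from HWE, which is how BH define it.

\subsection{Coordinates for the maximum likelihood estimates}\label{sec:coord}

Equip the plane $\{x\in\R^3: x_1+x_2+x_3=0\}$ with the Euclidean norm
\[
\|x\|^2=\sum_{j=1}^3 x_j^2/\pi_j .
\]
If $p$ is the vector of relative frequencies in a multinomial sample $M(n;\pi)$, the central limit theorem says that $\sqrt n\,(p-\pi)$ is asymptotically standard normal in this plane. The differential of $\eta$ at $\pi$,
\[
D\eta(x)=-\frac{1+\eta}{\rho}\,x_1-\frac{\eta}{2R}\,x_2-\frac{1+\eta}{1-\rho}\,x_3 ,
\]
is a non-zero linear form, since $D\eta(-1,2,-1)=1/R$. Let $\tau>0$ be its norm. We identify the plane with $\R^2$ through orthonormal coordinates in which
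\begin{equation}\label{eq:coord}
D\eta(x)=\tau\cdot(\text{second coordinate of }x).
\end{equation}
The number $\tau^2$ is the variance under $\pi$ of the three coefficients of $D\eta$, namely $(1+\eta)^2(1+2\eta)-\eta(1+\eta)(2+\eta)/(2R)$. In particular $\tau=1$ under HWE.

\subsection{Conditional tests}

Let $(n_{i,1},n_{i,2},n_{i,3})$ be independent multinomial genotype counts for $N_1$ controls ($i=1$) and $N_2$ cases ($i=2$). The hypothesis $H$ states that both groups have the same genotype distribution $\pi$. Put $N=N_1+N_2$, $c=N_1/N$, $p_{i,j}=n_{i,j}/N_i$ and $\bar p=cp_1+(1-c)p_2$. The likelihood ratio statistic and the standardized HWE deviation of the controls are
\[
\Lambda=2\sum_{i,j}n_{i,j}\log\frac{p_{i,j}}{\bar p_j},\qquad
t=\frac{\sqrt{N_1}\,(\hat\eta_1-\eta)}{\tau},\quad\text{where }\hat\eta_1=\eta(p_1).
\]
(If the controls carry only one allele, an event of vanishing probability, set $\hat\eta_1=0$.) For $X,Y$ independent standard normal and independent of the data, define
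\begin{equation}\label{eq:W}
W=X^2+\big(\sqrt c\,Y+\sqrt{1-c}\;t\big)^2 .
\end{equation}
This is the variable $W$ of BH, written without matrices (Section \ref{app:matrix}). We write $\D(\cdot\mid\cdot)$ for conditional distributions and $d$ for any metric for weak convergence on $\R$. Limits are taken as $N\to\infty$.

\begin{theorem}\label{the:main}
Assume $H$, and let $c$ stay in a compact subset of $(0,1)$.
\begin{enumerate}
\item[(a)] $\E f(\Lambda,t)-\E f(W,t)\to0$ for every bounded Lipschitz function $f$ on $\R^2$.
\item[(b)] Let $\tilde\eta_1=h_N\lfloor\hat\eta_1/h_N\rfloor$, where $Nh_N\to\infty$ and $\sqrt N h_N\to0$. Then
\begin{equation}\label{eq:main}
d\big(\D(\Lambda\mid\tilde\eta_1),\,\D(W\mid\hat\eta_1)\big)=o_P(1).
\end{equation}
\end{enumerate}
\end{theorem}

Substituting $\eta=0$ and $\tau=1$ in (\ref{eq:W}) gives the law in Corollary 1 of BH.

\begin{cor}\label{cor:hwe}
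Under HWE, Theorem \ref{the:main} holds with $\D(W\mid\hat\eta_1)$ equal to the convolution of $\chi^2_1$ and $c\,\chi_1^2\big(N\hat\eta_1^2(1-c)\big)$.
\end{cor}

\begin{rem}
The proof starts from the expansion (\ref{eq:quad}), which Pearson's statistic also satisfies. All results therefore hold for that statistic as well.
\end{rem}

\begin{rem}\label{rem:p}
Let $F_s$ be the distribution function of (\ref{eq:W}) when $t=s$. The P-value $1-F_t(\Lambda)$, computed from the unrounded $\hat\eta_1$, is asymptotically uniform and independent of $t$. Indeed, $F_s(x)$ is continuous in $(c,s,x)$, so by (\ref{eq:key}) below $(F_t(\Lambda),t)=(F_{B_1}(W^*),B_1)+o_P(1)$. Given $B_1$, the variable $F_{B_1}(W^*)$ is exactly uniform.
\end{rem}

\subsection{Exact conditioning}

BH state (\ref{eq:main}) with $\hat\eta_1$ in place of $\tilde\eta_1$. To see the difficulty, take the control table $(93,421,486)$, for which $1+\hat\eta_1=2000\cdot421/(607\cdot1393)$. In any table of size $1000$ with this value, the number of heterozygotes is a positive multiple of $421$, and it is at most $421\cdot10^6/(607\cdot1393)<842$. It follows that the table is the given one or its mirror image. This behavior is typical, and it changes the limit law.

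\begin{theorem}\label{the:exact}
Under the assumptions of Theorem \ref{the:main}, let $Q=N_1\|p_1-\pi\|^2$. Then
\begin{equation}\label{eq:exact}
d\Big(\D(\Lambda\mid\hat\eta_1),\;c\,\chi^2_2\big((1-c)Q/c\big)\Big)=o_P(1).
\end{equation}
Consequently, there is no $\pi$ for which $d\big(\D(\Lambda\mid\hat\eta_1),\D(W\mid\hat\eta_1)\big)=o_P(1)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The limit law has a simple origin. The controls contribute a fraction $1-c$ of the variance in each of two orthogonal directions. In the direction of $\eta$ their contribution is known and becomes a non-centrality parameter, while the other direction gives an ordinary $\chi_1^2$ variable. HWE only determines the scale $\tau$. This observation, Step 1 of the proof, replaces all the matrix calculations of BH. Step 2 justifies the passage to conditional distributions.

Theorem \ref{the:exact} concerns the formulation of the result and not its use. By Remark \ref{rem:p}, the test of BH has the correct asymptotic level under HWE, and keeps it among markers whose HWE statistic falls in any fixed interval.

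\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S. Boehringer and H. Holzmann (2026). Evaluating HWE and association in genome wide association studies: a unified procedure. arXiv:2606.30311.

A. V. Carter (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30, 708--730.

J. Chen and N. Chatterjee (2007). Exploiting Hardy-Weinberg equilibrium for efficient screening of single SNP associations from case-control studies. \emph{Hum. Hered.} 63, 196--204.

I. Crimaldi and L. Pratelli (2005). Convergence results for conditional expectations. \emph{Bernoulli} 11, 737--745.

E. M. Goggin (1994). Convergence in distribution of conditional expectations. \emph{Ann. Probab.} 22, 1097--1114.

G. H. Hardy and E. M. Wright (1979). \emph{An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.

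H. O. Lancaster (1949). The derivation and partition of $\chi^2$ in certain discrete distributions. \emph{Biometrika} 36, 117--129.

F. Ouimet (2021). A precise local limit theorem for the multinomial distribution and some applications. \emph{J. Statist. Plann. Inference} 215, 218--233.

D. A. Pierce and D. Peters (1999). Improving on exact tests by approximate conditioning. \emph{Biometrika} 86, 265--277.

K. Song and R. C. Elston (2006). A powerful method of combining measures of association and Hardy-Weinberg disequilibrium for fine-mapping in case-control studies. \emph{Stat. Med.} 25, 105--126.
\par\endgroup

\appendix
\section{Supplementary appendix}

\subsection{Proof of Theorem \ref{the:main}}\label{app:main}

We use the central limit theorem in the following form.

\begin{lemma}\label{lem:couple}
Let $p$ be the relative frequencies of an $M(n;\pi)$ sample. On an extension of the probability space there is $G\sim N(0,I_2)$ with $\sqrt n\,(p-\pi)=G+O_P(n^{-1/2})$.
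\end{lemma}

\begin{proof}
Let $\varphi$ be the normal limit density of $\sqrt n\,(p_1-\pi_1,p_2-\pi_2)$. The local de Moivre--Laplace theorem (Stirling's formula; see Ouimet, 2021, Theorem 2.1) states that
\[
n\,P(np_1=k_1,\,np_2=k_2)=\varphi\Big(\frac{k_1-n\pi_1}{\sqrt n},\frac{k_2-n\pi_2}{\sqrt n}\Big)+o(1)
\]
uniformly for $k_j=n\pi_j+O(\sqrt n)$. Add independent uniform variables on $(-\frac12,\frac12)$ to the first two counts and subtract their sum from the third. This moves $\sqrt n\,(p-\pi)$ by $O(n^{-1/2})$, to a vector whose density converges pointwise to the standard normal one. By Scheff\'e's lemma it converges in total variation, so it can be coupled to equal $G$ with probability tending to one.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{the:main}}]
Put $U_i=\sqrt{N_i}\,(p_i-\pi)$. Lemma \ref{lem:couple}, applied to each group separately, gives independent standard normal vectors $G_i=(A_i,B_i)$ with $U_i=G_i+O_P(N^{-1/2})$. Let $\nu_s$ be the law of (\ref{eq:W}) when $t=s$. It is continuous in $(c,s)$, and $\D(W\mid\hat\eta_1)=\nu_t$.

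\medskip\noindent
\emph{Step 1: the limit law.}
In $\Lambda$ use $2x\log(x/y)=2(x-y)+(x-y)^2/y+O(|x-y|^3)$. The linear terms sum to zero and $\bar p\to\pi$ in probability, so
\begin{equation}\label{eq:quad}
\Lambda=\sum_{i=1,2}N_i\|p_i-\bar p\|^2+o_P(1)=\big\|\sqrt{1-c}\,U_1-\sqrt c\,U_2\big\|^2+o_P(1).
\end{equation}
Together with Taylor's formula for $\eta$ and (\ref{eq:coord}), this gives
\begin{equation}\label{eq:key}
\Lambda=W^*+o_P(1),\qquad t=B_1+O_P(N^{-1/2}),
\end{equation}
where
\[
W^*=\big(\sqrt{1-c}\,A_1-\sqrt c\,A_2\big)^2+\big(\sqrt{1-c}\,B_1-\sqrt c\,B_2\big)^2 .
\]
The variables $\sqrt{1-c}\,A_1-\sqrt c\,A_2$, $-B_2$ and $B_1$ are independent standard normal. Hence $\D(W^*\mid B_1)=\nu_{B_1}$ exactly. Replacing $t$ by $B_1$ in $(W,t)$, with $X,Y$ independent of $B_1$, changes this pair by $o_P(1)$ and gives it the law of $(W^*,B_1)$. This proves (a).

\medskip\noindent
\emph{Step 2: conditioning.}
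Let $\eta^*=\eta+\tau B_1/\sqrt{N_1}$ and $\tilde\eta^*=h_N\lfloor\eta^*/h_N\rfloor$. By (\ref{eq:key}),
\[
(\hat\eta_1-\eta^*)/h_N=O_P\big(1/(Nh_N)\big)=o_P(1).
\]
The variable $\eta^*/h_N$ is normal with variance tending to infinity, so its fractional part is asymptotically uniform. Therefore $P(\tilde\eta_1\ne\tilde\eta^*)\to0$.

Fix a bounded Lipschitz function $f$ on $\R$. Put $k(s)=\int f\,d\nu_s$ and $\tilde t=\sqrt{N_1}\,(\tilde\eta_1-\eta)/\tau$. Since $\sqrt Nh_N\to0$, the variables $k(\tilde t)$, $k(t)$ and $k(B_1)$ differ by $o_P(1)$. Let $\psi(\tilde\eta_1)$ be the sign of $\E[f(\Lambda)\mid\tilde\eta_1]-k(\tilde t)$, with $\psi=0$ at values that $\tilde\eta_1$ does not take. By boundedness,
\begin{align*}
\E\big|\E[f(\Lambda)\mid\tilde\eta_1]-k(\tilde t)\big|
&=\E\big[\big(f(\Lambda)-k(\tilde t)\big)\,\psi(\tilde\eta_1)\big]\\
&=\E\big[\big(f(W^*)-k(B_1)\big)\,\psi(\tilde\eta^*)\big]+o(1).
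\end{align*}
The last expectation is zero, because $\tilde\eta^*$ is a function of $B_1$. Thus
\[
\E[f(\Lambda)\mid\tilde\eta_1]=\int f\,d\nu_t+o_P(1).
\]
This is (\ref{eq:main}) for the metric $\sum_m2^{-m}|\int f_m\,d(\mu-\nu)|$, where $(f_m)$ is a convergence determining sequence of Lipschitz functions bounded by one. It carries over to $d$, because $\nu_t$ lies in a fixed compact set of laws with arbitrarily high probability, and the identity map between the two metrics is uniformly continuous at the points of such a set.
\end{proof}

\subsection{Equivalence with the matrix form of $W$}\label{app:matrix}

This section only compares notation. BH define $W=(\Sigma^{1/2}Z+\mu)^T\mathcal I_{Joint}(\Sigma^{1/2}Z+\mu)$ with $Z\sim N(0,I_4)$. Let $\Gamma$ be the asymptotic covariance matrix of the estimates of $(\rho,\eta)$, their $\mathcal I_0^{-1}$. With $V=\eta^2(1-2\rho)^2-2R+\eta(2-6R)$, its entries are
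\[
\Gamma_{11}=\tfrac12R(1-\eta),\qquad \Gamma_{12}=\tfrac12\eta(1+\eta)(1-2\rho),\qquad \Gamma_{22}=\tau^2=-\frac{(1+\eta)V}{2R}.
\]
Let $\gamma$ be the second column of $\Gamma$ and $v=(1-c,-c)^T$. Entry by entry, the arrays of BH are the Kronecker products
\begin{gather*}
\mathcal I_{Joint}=\Gamma^{-1}\otimes\operatorname{diag}(c,1-c),\qquad
\Sigma=\frac{\Gamma-(1-c)\gamma\gamma^T/\tau^2}{c(1-c)}\otimes vv^T,\\
\mu=\sqrt N(\hat\eta_1-\eta)\,\frac{\gamma}{\tau^2}\otimes v .
\end{gather*}
The one exception is the second entry of $\mu$, whose factor $-c\eta R(2\rho-1)/V$ is printed in their equation (4) without the minus sign. This is a misprint: the expression for $\mu$ in their proof gives the minus sign.

The vector $e=\Gamma^{-1/2}\gamma/\tau$ has length one. Given $t$, the vector $\Sigma^{1/2}Z+\mu$ has the law of $(\Gamma^{1/2}\xi)\otimes v/\sqrt{c(1-c)}$, where
\[
\xi\sim N\big(\sqrt{1-c}\;t\,e,\ I_2-(1-c)ee^T\big).
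\]
As $v^T\operatorname{diag}(c,1-c)\,v=c(1-c)$, the quadratic form equals $\xi^T\xi$. Resolving $\xi$ orthogonally to $e$ and along $e$ gives (\ref{eq:W}).

\subsection{Proof of Theorem \ref{the:exact}}\label{app:exact}

\begin{proof}
Write $n=N_1$ and let $(x,y,z)$ be the control table. With the allele counts $a=2x+y$ and $b=2z+y$ we have $1+\hat\eta_1=2ny/(ab)$. Call a table \emph{typical} if each count is within $n^{0.6}$ of its mean and both $\gcd(x,y)$ and $\gcd(z,y)$ are at most $n^{0.1}$.

\medskip\noindent
\emph{The table is typical with probability tending to one.}
The first condition follows from Chebyshev's inequality. Given $y$ within $n^{0.6}$ of its mean, $x$ is binomial, hence unimodal, with largest atom $O(n^{-1/2})$. Therefore $P(m\text{ divides }x\mid y)\le1/m+O(n^{-1/2})$ uniformly in $m$. (Apart from at most two multiples of $m$ near the mode, bound the mass of each multiple by the average over the $m$ consecutive integers leading from it towards the mode.) The number of divisors of $y$ is $O(y^{\varepsilon})$ for every $\varepsilon>0$ (Hardy and Wright, 1979, Theorem 315). Taking $\varepsilon=0.05$ and summing over the divisors $m>n^{0.1}$ gives $P(\gcd(x,y)>n^{0.1}\mid y)=O(n^{-0.05})$. The same holds for $z$.

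\medskip\noindent
\emph{On typical tables, $\hat\eta_1$ determines $Q$.}
Suppose two typical tables have the same $\hat\eta_1$, so that $ya'b'=y'ab$. Then $y/\gcd(y,ab)$ divides $y'-y$. Since $ab\equiv4xz\pmod y$, we have $\gcd(y,ab)\le4n^{0.2}$. For large $n$ it follows that $y/\gcd(y,ab)>2n^{0.6}\ge|y'-y|$, and so $y'=y$. Now $a'b'=ab$ and $a'+b'=a+b$, so the tables agree up to exchanging $x$ and $z$. If $\pi_1\ne\pi_3$, the exchanged table is not typical for large $n$. If $\pi_1=\pi_3$, it has the same $Q$.

\medskip\noindent
\emph{The conditional law.}
Put $\kappa_q=c\,\chi^2_2((1-c)q/c)$. By (\ref{eq:quad}), $\Lambda=\|\sqrt{1-c}\,U_1-\sqrt c\,G_2\|^2+o_P(1)$, where $G_2$ is independent of the controls and $\|U_1\|^2=Q$. Given the controls, the leading term thus has law $\kappa_Q$. For bounded Lipschitz $f$ we obtain
\[
\E[f(\Lambda)\mid\hat\eta_1]=\E\Big[\int f\,d\kappa_Q\Bigm|\hat\eta_1\Big]+o_P(1)=\int f\,d\kappa_Q+o_P(1),
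\]
since $Q$ equals a function of $\hat\eta_1$ with probability tending to one. As at the end of Section \ref{app:main}, this gives (\ref{eq:exact}).

Finally, pass to a subsequence along which $c$ converges. Then $d(\kappa_Q,\nu_t)$ converges in distribution to $d(\kappa_{A^2+B^2},\nu_B)$, evaluated at the limit of $c$, with $A,B$ independent standard normal. The laws $\kappa_q$ have distinct means $2c+(1-c)q$. Given $B$, at most one value of $A^2$ therefore makes this distance zero, so it is almost surely positive. With (\ref{eq:exact}) this proves the last assertion. The argument applies to any law that depends continuously on $(c,t)$, and hence also to the $W$ of BH with the sign as printed.
\end{proof}

\end{document}
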